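# The price of per-claim reinsurance in dividend and ruin problems under thinning structure

Claude

*Autonomous unpublished manuscript*

*Abstract:* Under thinning dependence, one event can produce claims in several classes of business. We ask how much an insurer loses by reinsuring these claims separately instead of buying clash cover on the whole event. The loss is measured by the factor by which the insurer must grow in order to match, per unit of size, the optimal dividend value under clash cover, with transaction costs and taxes included. The same factor governs the capital needed for a given ruin probability. In the diffusion model with $n$ classes, if excess-of-loss retentions may depend on the source of the event, the worst-case factor is exactly $1/(1-(1-1/n)^n)$, which is below $e/(e-1)$. With equal reinsurance loadings the exact factor is below $1.2985$, but it becomes $(n+1)^2/(4n)$ when retentions ignore the source. Below these critical factors, no positive fraction of the dividend value can be guaranteed. The proofs rest on two sharp inequalities for independent random variables.

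## 1. Introduction

A storm or a road accident often leads to claims in more than one class of business. Wang and Yuen (2005) modelled this by the thinning-dependence structure, in which events come from several Poisson sources and each event hits each class with a given probability. Han et al. (2018) and Wei et al. (2018) optimized proportional reinsurance in this model, and Bai et al. (2013) treated excess-of-loss reinsurance under a common shock. For two thinning-dependent classes, Chen et al. (2020) showed that excess-of-loss treaties are optimal and solved the dividend problem with transaction costs and taxes.

In all these optimization problems, the amount retained from a claim depends on that claim alone. The same holds in the static problems of Cai and Wei (2012) and Guerra and Moura (2020). It has been understood since Arrow (1963) that cover on a total loss is more efficient. Walhin (2003) illustrated this numerically for multiline treaties, while Cohen (2006) pointed out the verification and moral hazard costs of aggregate cover. More recently, Acciaio et al. (2025) and Shyamalkumar and Wang (2026) found the variance-optimal static treaty when each indemnity may depend on all the losses. These works identify or illustrate the better contract. To our knowledge, how much better it can be has not been determined.

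In this paper, we answer that question for the thinning model. We look for the least $s$ such that an insurer $s$ times as large, restricted to per-claim excess-of-loss treaties, always does as well per unit of size as an insurer with access to every per-event treaty. Measuring a restriction by the extra size that offsets it is an idea borrowed from Bulow and Klemperer (1996). Put

$$
\kappa_n=\frac1{1-(1-1/n)^n},\qquad 
\rho_n=\max_{u>0}\Big(1+\frac1u\Big)\Big(1-\big(1+\tfrac un\big)^{-n}\Big).
$$

These constants increase to $e/(e-1)\approx1.582$ and to about $1.298$, respectively. Theorem 6.1 gives the following critical sizes.

| Retentions depend on | Equal loadings | Arbitrary loadings |
|---|---|---|
| class and source | $\rho_n$ | $\kappa_n$ |
| class only, $n=2$ | $9/8$ | $4/3$ |
| class only, $n\ge3$ | $(n+1)^2/(4n)$ | between $(n+3)/4$ and $(1+\sqrt n)^2/4$ |

The last entry is determined only to leading order, $n/4$. All the others are exact, whatever claim size distributions are prescribed. The middle row is the setting of Chen et al. (2020). With many classes, the large part of the loss therefore comes from ignoring the source of an event, and only a bounded part comes from treating claims separately.

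Three steps go beyond earlier work. Firstly, we prove an $L^2$ maximal inequality for conditional expectations on $n$ independent $\sigma$-fields, with best constant $\sqrt{\kappa_n}$. For comparison, Cichomski and Osękowski (2022) found the best constant $1+\sqrt n$ for $n$ arbitrary filtrations. The number $e/(e-1)$ is familiar from the correlation gap of Agrawal et al. (2012), which is a different inequality. Secondly, we find the best constant when a truncated independent sum is replaced by a sum of truncations with the same mean. Related comparisons up to unspecified constants appear in Johnson and Schechtman (1989). Thirdly, we carry both bounds, and their sharpness, over to the impulse control problem. This needs an argument, because fixed costs destroy concavity, so that a smaller variance is not automatically better.

Section 2 sets up the model, and Section 3 compares the reinsurance forms. Sections 4 and 5 treat the quasi-variational inequalities (QVI). Section 6 proves the main theorem, and Section 7 gives numerical illustrations.

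## 2. The Model

There are $n\ge2$ classes and $m\ge1$ independent Poisson sources with rates $\lambda_k>0$. An event from source $k$ produces the loss vector

$$Y=(B_1X_1,\dots,B_nX_n).$$

Under its law $P_k$, all the $B_l$ and $X_l$ are independent, $B_l$ is Bernoulli with parameter $p_{kl}\in[0,1]$, and $X_l$ has distribution $F_l$. We assume that $F_l(0)=0$ and that $F_l$ has mean $\mu_l$ and a finite second moment. Write

$$
\langle\varphi\rangle=\sum_k\lambda_kE_k[\varphi(k,Y)],\qquad c_l=\langle B_l\rangle,\qquad c_{jl}=\langle B_jB_l\rangle,
$$

and assume $c_l>0$ for all $l$.

A *treaty* is a vector $\mathbf R=(R_1,\dots,R_n)$ of measurable functions of $(k,Y)$ with $0\le R_l\le Y_l$. Here $R_l$ is the amount retained in class $l$, and $R=\sum_lR_l$ denotes the total. We consider three *menus* $\mathcal L\subset\mathcal S\subset\mathcal E$:

- $\mathcal E$ consists of all treaties, and so includes every clash cover;
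- $\mathcal S$ consists of the treaties $R_l=Y_l\wedge q_{kl}$ with $q_{kl}\in[0,\infty]$;
- $\mathcal L$ consists of the treaties $R_l=Y_l\wedge q_l$ with $q_l\in[0,\infty]$.

Premiums follow the expected value principle. In class $l$ the insurer's loading is $\eta_l$ and the reinsurer's is $\theta_l$, where $0<\eta_l<\theta_l$. We speak of *equal loadings* if $\theta_1=\dots=\theta_n$. In the diffusion approximation, a treaty has drift $d(\mathbf R)=a(\mathbf R)-\Delta$ and variance $v(\mathbf R)$, where

$$
a(\mathbf R)=\sum_l\theta_l\langle R_l\rangle,\qquad v(\mathbf R)=\langle R^2\rangle,\qquad \Delta=\sum_l(\theta_l-\eta_l)c_l\mu_l>0 .
$$

The largest values $\bar a$, $\bar d$ and $\bar v$ are all positive and are attained without reinsurance. With $\theta_*=\max_l\theta_lB_l$, the Cauchy–Schwarz inequality gives

$$
a(\mathbf R)^2\le\langle\theta_*R\rangle^2\le\langle\theta_*^2\rangle\, v(\mathbf R). \tag{2.1}
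$$

A dividend $\xi$ brings the shareholders $\beta\xi-K$, where $1-\beta\in[0,1)$ is the tax rate and $K>0$ is a fixed cost. The discount rate is $\delta>0$.

An insurer of *size* $s>0$ has event rates $s\lambda_k$, initial capital $sx$, and the same $K$, $\beta$ and $\delta$. Its surplus per unit of size is

$$
X_t=x+\int_0^td(\mathbf R_u)\,du+\int_0^t\sqrt{v(\mathbf R_u)/s}\;dW_u-\sum_{\tau_i\le t}\xi_i ,
$$

and its ruin time is $\tau=\inf\{t\ge0:X_t\le0\}$.

**Definition 2.1.** A strategy is *admissible* for a menu $\mathcal C$ if:

1. $\mathbf R_t\in\mathcal C$, and $d(\mathbf R_t)$ and $v(\mathbf R_t)$ are progressively measurable;
2. the $\tau_i$ are stopping times tending to infinity, strictly increasing while finite;
3. $\xi_i$ is $\mathcal F_{\tau_i}$-measurable and $0<\xi_i\le X_{\tau_i-}$.

We use the weak formulation, in which the filtered space and the Brownian motion $W$ are part of the strategy. The value per unit of size is

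$$
V^s_{\mathcal C}(x)=\sup E\sum_{\tau_i\le\tau}e^{-\delta\tau_i}\big(\beta\xi_i-K/s\big).
$$

We also write $\psi_{\mathcal C}(x)$ for the infimum of $P(\tau<\infty)$ when $s=1$ and no dividends are paid.

## 3. Comparison of the reinsurance forms

**Definition 3.1.** A menu $\mathcal C$ is *$s$-efficient* if for every $\mathbf R\in\mathcal E$ there is $\mathbf T\in\mathcal C$ with $a(\mathbf T)=a(\mathbf R)$ and $v(\mathbf T)\le s\,v(\mathbf R)$.

The first lemma is classical; see Bai et al. (2013).

**Lemma 3.1.** *Let $0\le R\le Y$ be random variables in $L^2$, and choose $q\in[0,\infty]$ with $E(Y\wedge q)=ER$. Then $E(Y\wedge q)^2\le ER^2$.*

**Proof.** If $q=\infty$, then $R=Y$. Otherwise, take expectations in $R^2-(Y\wedge q)^2\ge2q(R-Y\wedge q)$. $\square$

The next lemma handles arbitrary loadings.

**Lemma 3.2.** *If $\mathcal G_1,\dots,\mathcal G_n$ are independent $\sigma$-fields and $Z\in L^2$, then*

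$$
E\max_l\big(E[Z\mid\mathcal G_l]\big)^2\le\kappa_n\,EZ^2 .
$$

**Proof.** Put $f_l=E[Z\mid\mathcal G_l]$ and $z=1/\kappa_n\in(0,1)$. By approximating each $\sigma(f_l)$ with increasing finite $\sigma$-fields, we may assume that every $\mathcal G_l$ is finite.

List all pairs $(l,A)$, where $A$ is an atom of $\mathcal G_l$ of positive probability, in nonincreasing order of the value of $f_l^2$ on $A$. Say that $l$ *wins* if the first pair in the list whose atom occurs has index $l$. Let $\pi_l=P(l\text{ wins}\mid\mathcal G_l)$. Then

$$
E\max_lf_l^2=\sum_lE[\pi_lf_l^2].
$$

We claim that

$$
\prod_lM_l\le\frac1{1-z},\qquad\text{where } M_l=E\frac1{1-z\pi_l}. \tag{3.1}
$$

To prove this, go through the list one pair at a time. At each stage let $u_l$ be the total probability of the atoms of $\mathcal G_l$ not yet visited, and put

$$
m_l=u_l+\sum_{(l,A)\text{ visited}}\frac{P(A)}{1-z\pi_l(A)} .
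$$

We show by induction that

$$
\prod_lm_l\le\frac{1-z\prod_lu_l}{1-z}. \tag{3.2}
$$

Initially both sides equal $1$. Suppose the next pair is $(l,A)$. By independence, the value of $\pi_l$ on $A$ is $\pi=\prod_{j\ne l}u_j$. On the atoms of $\mathcal G_l$ visited earlier we have $\pi_l\ge\pi$, so

$$
m_l\ge u_l+\frac{1-u_l}{1-z\pi}=\frac{1-z\pi u_l}{1-z\pi}.
$$

Visiting $A$ adds $P(A)z\pi/(1-z\pi)$ to $m_l$. Hence the left side of (3.2) is multiplied by at most

$$
1+\frac{P(A)z\pi}{1-z\pi u_l}=\frac{1-z\pi\,(u_l-P(A))}{1-z\pi u_l}.
$$

This is exactly the factor by which the right side changes, so (3.2) persists. At the end all $u_l$ vanish and $m_l=M_l$, which gives (3.1).

By (3.1) and the inequality of arithmetic and geometric means,

$$\sum_l\frac1{M_l}\ge n(1-z)^{1/n}=n-1.$$

By Cauchy–Schwarz, $E[(1-z\pi_l)f_l^2]\ge(EZ)^2/M_l$. Therefore

$$
zE\max_lf_l^2\le\sum_lEf_l^2-(n-1)(EZ)^2=(EZ)^2+\sum_l\operatorname{Var}f_l\le EZ^2 .
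$$

The last step is Bessel's inequality, since the spaces of centred variables in $L^2(\mathcal G_l)$ are mutually orthogonal. $\square$

With equal loadings only the total mean has to be preserved, and a smaller constant is available.

**Lemma 3.3.** *Let $Y_1,\dots,Y_n\in L^2$ be independent and nonnegative, and let $0\le R\le\sum_lY_l$. There are $q_l\in[0,\infty]$ such that $T=\sum_l(Y_l\wedge q_l)$ satisfies*

$$ET=ER,\qquad ET^2\le\rho_n\,ER^2 .$$

**Proof.** Let $M=ER$ and $b_l=\operatorname{ess\,inf}Y_l$. If $M\le\sum_lb_l$, we can make $T$ equal to the constant $M$. If $M=\sum_lEY_l$, take all $q_l=\infty$. In both cases $ET^2\le ER^2$, which suffices since $\rho_n\ge1$.

In the remaining case, define $q_l(h)$ for $h>0$ by $E(q_l-Y_l)_+=h$. This function increases continuously from $b_l$ to $\infty$, so we can choose $h$ with $ET=M$. Put $T_l=Y_l\wedge q_l$ and $u=h^{-2}\operatorname{Var}T$. We may assume $u>0$. Since $q_l-ET_l=h$,

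$$\operatorname{Var}T_l\le q_lET_l-(ET_l)^2=hET_l .$$

Summing over $l$ gives $M\ge hu$.

We bound $\operatorname{Var}R$ from below by testing against a density, in the manner of Chapman and Robbins (1951). Let

$$
\Psi=\prod_l\frac{q_l-T_l}{h}=\prod_l\Big(1-\frac{T_l-ET_l}h\Big)\ge0 .
$$

Independence gives $E\Psi=1$, $E[T\Psi]=M-hu$, and

$$
\operatorname{Var}\Psi=\prod_l\big(1+h^{-2}\operatorname{Var}T_l\big)-1\le D:=(1+u/n)^n-1 .
$$

On $\{\Psi>0\}$ no summand is truncated, so $R\le T$ there. It follows that $\operatorname{Cov}(R,\Psi)\le-hu$, and hence $\operatorname{Var}R\ge h^2u^2/D$. Consequently,

$$
\frac{ET^2}{ER^2}\le\frac{M^2+h^2u}{M^2+h^2u^2/D}\le\frac{u^2+u}{u^2+u^2/D}=\Big(1+\frac1u\Big)\frac D{1+D}\le\rho_n .
$$

The second inequality uses $M\ge hu$ and the fact that the preceding fraction is nonincreasing in $M$, because $D\ge u$. $\square$

**Theorem 3.1.** *The following statements hold.*

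1. *$\mathcal S$ is $\kappa_n$-efficient.*
2. *With equal loadings, $\mathcal S$ is $\rho_n$-efficient.*
3. *With equal loadings, $\mathcal L$ is $\frac{(n+1)^2}{4n}$-efficient.*
4. *For $n=2$, $\mathcal L$ is $\frac43$-efficient.*
5. *In general, $\mathcal L$ is $\frac{(1+\sqrt n)^2}4$-efficient.*

**Proof.** Fix $\mathbf R\in\mathcal E$, and let $\widetilde E=\langle\cdot\rangle/\sum_k\lambda_k$, which is an expectation on pairs $(k,Y)$.

(1) Fix a source $k$. Put $\bar R_l=E_k[R_l\mid Y_l]\in[0,Y_l]$ and $Z=\sum_l\bar R_l$. By Lemma 3.2,

$$
E_kZ^2=\sum_lE_k\big[R_l\,E_k[Z\mid Y_l]\big]\le E_k\big[R\max_lE_k[Z\mid Y_l]\big]\le\big(\kappa_nE_kR^2\,E_kZ^2\big)^{1/2}. \tag{3.3}
$$

Thus $E_kZ^2\le\kappa_nE_kR^2$. Now replace each $\bar R_l$ by a truncation $Y_l\wedge q_{kl}$ with the same mean. By independence and Lemma 3.1, the second moment of the sum does not increase. Multiply by $\lambda_k$ and sum over $k$.

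(2) Apply Lemma 3.3 under each $P_k$.

(3) We adapt the usual proof of Kantorovich's inequality. Let $C=(n+1)^2/(4n)$. Choose a single $q$ such that $T=\sum_l(Y_l\wedge q)$ has $\langle T\rangle=\langle R\rangle$. If $q=\infty$, then $T=R$. Otherwise it suffices to prove the pointwise bound

$$
T^2\le CR^2+(n+1)q\,(T-R). \tag{3.4}
$$

If $T<q$, no claim is truncated. Then $R\le T$ and $T^2-R^2\le2q(T-R)$, which implies (3.4). If $q\le T\le nq$, then $T^2\le(n+1)qT-nq^2$. Completing the square gives $(n+1)qR-nq^2\le CR^2$, and (3.4) follows again.

(4) Replacing $R_l$ by $\widetilde E[R_l\mid Y]$ preserves $a$ and does not increase $v$. So we may assume that $\mathbf R$ does not depend on $k$. For such treaties, $a$ and $v$ depend on the sources only through the rates $c_1-c_{12}$, $c_2-c_{12}$ and $c_{12}$ of the three nonzero values of $(B_1,B_2)$.

If $c_{12}>0$, the same rates arise from a single source with rate $c_1c_2/c_{12}$ and thinning probabilities $c_{12}/c_2$ and $c_{12}/c_1$. For a single source $\mathcal L=\mathcal S$, so (1) applies with $\kappa_2=4/3$. If $c_{12}=0$, no event hits both classes, and Lemma 3.1 shows that $\mathcal L$ is $1$-efficient.

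(5) Work in $L^2(\widetilde E)$. For any $Z$ and $f_l=\widetilde E[Z\mid Y_l]$ we have $\|f_l-Z/2\|=\|Z\|/2$. Since

$$\max_l|f_l|\le\frac{|Z|}2+\Big(\sum_l(f_l-Z/2)^2\Big)^{1/2},$$

it follows that $\|\max_l|f_l|\|\le\frac12(1+\sqrt n)\|Z\|$. As in (3.3), the treaty $\bar R_l(Y_l)=\widetilde E[R_l\mid Y_l]$ has the same $a$ as $\mathbf R$ and variance at most $\frac14(1+\sqrt n)^2v(\mathbf R)$. Its variance equals

$$
\sum_lc_lE\bar R_l(X_l)^2+\sum_{j\ne l}c_{jl}\,E\bar R_j(X_j)\,E\bar R_l(X_l).
$$

By Lemma 3.1, this does not increase when each $\bar R_l$ is replaced by a truncation with the same mean. $\square$

## 4. QVI and verification theorem

For a menu $\mathcal C$, define

$$
H_{\mathcal C}(r)=\sup_{\mathbf R\in\mathcal C}\Big\{d(\mathbf R)-\frac r2v(\mathbf R)\Big\},\qquad r\in\mathbb R .
$$

This function is convex and nonincreasing, and it equals $\bar d-\bar vr/2$ for $r\le0$. By (2.1), it is negative for large $r$. It therefore has a unique zero, namely

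$$r_{\mathcal C}=\sup\{2d(\mathbf R)/v(\mathbf R):\mathbf R\in\mathcal C,\ v(\mathbf R)>0\}>0.$$

Both parts of the next theorem are standard. The second goes back to Pestien and Sudderth (1985).

**Theorem 4.1.** *(i) Let $\varphi\ge0$ have a positive, locally Lipschitz derivative on $[0,\infty)$ and be $C^2$ outside a finite set. Suppose that*

$$
\varphi'\,H_{\mathcal C}\Big(-\frac{\varphi''}{s\varphi'}\Big)\le\delta\varphi
$$

*outside that set, and that $\varphi(x)-\varphi(y)\ge\beta(x-y)-K/s$ for $x>y\ge0$. Then $V_{\mathcal C}^s\le\varphi$.*

*(ii) $\psi_{\mathcal C}(x)=e^{-r_{\mathcal C}x}$.*

**Proof.** (i) Apply the Itô–Tanaka formula to $e^{-\delta t}\varphi(X_t)$. By the first hypothesis, its drift is nonpositive outside the exceptional set. By the occupation formula, $v=0$ at almost every time spent in that set, and then $d=-\Delta<0$. By the second hypothesis, each net dividend is at most the corresponding fall in $\varphi$. Localization and $\varphi\ge0$ give the bound.

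(ii) For $0<r<r_{\mathcal C}$, some constant treaty has $2d/v>r$, and its ruin probability is at most $e^{-rx}$.

For $r>r_{\mathcal C}$ and any strategy, $e^{-rX_{t\wedge\tau}}$ is a bounded submartingale whose drift before $\tau$ is at least $r|H_{\mathcal C}(r)|e^{-rX_t}$. It therefore converges, and $E\int_0^\tau e^{-rX_t}dt<\infty$. Its limit must be $1_{\{\tau<\infty\}}$, so $P(\tau<\infty)\ge e^{-rx}$. Let $r\to r_{\mathcal C}$ from both sides. $\square$

## 5. Solution to QVI

The construction below follows the method of Cadenillas et al. (2006) and Chen et al. (2020). We state it for a general function $H$, because Section 6 uses one that does not come from a menu.

Let $H$ be convex, nonincreasing, negative for large $r$, and equal to $\bar d-\nu r/2$ for $r\le0$, where $\nu>0$. Let $r_0$ be its zero. By convexity, the slope of $H$ is bounded away from zero on $(-\infty,r_0]$. So $H$ has a Lipschitz inverse $J:[0,\infty)\to(-\infty,r_0]$. Solve

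$$
w'=1+wJ(\delta w),\qquad w(0)=0 .
$$

Since $J\ge0$ on $[0,\bar d]$, the solution reaches $\bar d/\delta$ at a finite point $x_0$. Let $g_\nu$ solve

$$
\tfrac\nu2g''+\bar dg'=\delta g,\qquad g(0)=1,\quad g'(0)=0,
$$

and define

$$
U(x)=\begin{cases}\exp\int_x^{x_0}J(\delta w(y))\,dy,&0\le x\le x_0,\\[2pt] g_\nu(x-x_0),&x>x_0.\end{cases}
$$

The function $U$ is $C^1$. It decreases to $U(x_0)=1$ and then increases to infinity. For $K'>0$, there is thus a unique $\alpha\in(0,\beta)$ with

$$
\int_0^\infty(\beta-\alpha U(x))_+\,dx=K'. \tag{5.1}
$$

The integrand is supported on an interval $[\tilde x,x_1]$ with $0\le\tilde x<x_0<x_1$. Define $\Phi=\Phi_{H,K'}$ by $\Phi(0)=0$ and

$$
\Phi'=\alpha U\ \text{ on }[0,x_0],\qquad \Phi'=\min(\alpha U,\beta)\ \text{ on }[x_0,\infty). \tag{5.2}
$$

**Theorem 5.1.** *If $H(r)\ge H_{\mathcal C}(r/s)$ for all $r$, then $V^s_{\mathcal C}\le\Phi_{H,K/s}$. If $H(r)=H_{\mathcal C}(r/s)$ for all $r$ and $\mathcal C\in\{\mathcal L,\mathcal S\}$, then $V^s_{\mathcal C}=\Phi_{H,K/s}$.*

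**Proof.** On $[0,x_0]$ we have $(wU)'=U$, so $\Phi=w\Phi'$. Also $-\Phi''/\Phi'=J(\delta w)$ there. Hence

$$
\Phi'H(-\Phi''/\Phi')=\delta\Phi. \tag{5.3}
$$

On $[x_0,x_1)$ we have $\Phi''\ge0$, and $\frac\nu2\Phi''+\bar d\Phi'-\delta\Phi$ has zero derivative and vanishes at $x_0$. So (5.3) holds there too. For $x>x_1$, the left side of (5.3) equals $\beta\bar d$, and

$$\beta\bar d\le\beta\bar d+\tfrac\nu2\Phi''(x_1-)=\delta\Phi(x_1)\le\delta\Phi(x).$$

By (5.1), $\int_y^x(\beta-\Phi')\le K/s$ for $y<x$, with equality if $y=\tilde x$ and $x\ge x_1$. Theorem 4.1 gives the first assertion.

For the second, note that $d$ and $v$ are continuous in the retentions, which range over a compact set. So there is a Borel feedback treaty that attains $H(-\Phi''/\Phi')$ on $[0,x_1)$ and cedes nothing on $[x_0,x_1)$. By (5.3) its drift is nonnegative. Thus $a\ge\Delta$, and (2.1) bounds its variance away from zero. The controlled equation therefore has a weak solution.

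Use this treaty, and pay the surplus down to $\tilde x$ whenever it is at least $x_1$. All inequalities in the proof of Theorem 4.1(i) become equalities. The terminal term vanishes because $\Phi(0)=0$ and $\Phi$ is bounded on $[0,x_1]$. $\square$

## 6. The value functions and the critical size

We first turn the static comparison into a dynamic one.

**Lemma 6.1.** *Let $s\ge1$, and let $\mathcal C\in\{\mathcal L,\mathcal S\}$ be $s$-efficient. Then*

$$
V^s_{\mathcal C}(x)\ge V^1_{\mathcal E}(x)\quad\text{and}\quad\psi_{\mathcal C}(sx)\le\psi_{\mathcal E}(x)\qquad\text{for all }x\ge0. \tag{6.1}
$$

**Proof.** Put $H(r)=H_{\mathcal C}(r/s)$. Efficiency gives $H\ge H_{\mathcal E}$ on $[0,\infty)$. Hence $sr_{\mathcal C}\ge r_{\mathcal E}$, which proves the ruin inequality.

For $r<0$ the inequality between $H$ and $H_{\mathcal E}$ is reversed. We therefore introduce

$$\widehat H(r)=\max\{H(r),\ \bar d-\bar vr/2\}.$$

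This convex function equals $H$ on $[0,\infty)$ and $H_{\mathcal E}$ on $(-\infty,0]$. By Theorem 5.1,

$$V^1_{\mathcal E}\le\widehat\Phi:=\Phi_{\widehat H,K},\qquad V^s_{\mathcal C}=\Phi:=\Phi_{H,K/s}.$$

The two constructions have the same $x_0$, and $U=\widehat U$ on $[0,x_0]$. Beyond $x_0$, the function $U$ is built from $g_{\bar v/s}$ and $\widehat U$ from $g_{\bar v}$. We claim that

$$
g_{\bar v}(t)\le g_{\bar v/s}(t)\le g_{\bar v}(\sqrt s\,t),\qquad t\ge0. \tag{6.2}
$$

Indeed, $z_\nu=g_\nu'/g_\nu$ solves

$$z'=\frac2\nu(\delta-\bar dz)-z^2,\qquad z(0)=0,$$

and stays in $[0,\delta/\bar d]$. The comparison theorem for differential equations gives $z_{\bar v}\le z_{\bar v/s}$. Next, $\zeta(t)=s^{-1/2}z_{\bar v/s}(t/\sqrt s)$ satisfies

$$\zeta'=\frac2{\bar v}(\delta-\sqrt s\,\bar d\zeta)-\zeta^2,$$

so $\zeta\le z_{\bar v}$. Integrating these two bounds proves (6.2).

By the upper bound in (6.2),

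$$
\int_0^\infty(\beta-\widehat\alpha U)_+\,dx\ge\frac1{\sqrt s}\int_0^\infty(\beta-\widehat\alpha\widehat U)_+\,dx=\frac K{\sqrt s}\ge\frac Ks .
$$

Comparing with (5.1) gives $\alpha\ge\widehat\alpha$. The lower bound in (6.2) gives $U\ge\widehat U$. Now (5.2) yields $\Phi'\ge\widehat\Phi'$, and so $\Phi\ge\widehat\Phi$. $\square$

The next lemma gives a condition under which (6.1) fails.

**Lemma 6.2.** *Fix all parameters except the $\eta_l$. Let $Z$ be a function of $(B_1,\dots,B_n)$ with*

$$
\langle ZB_l\rangle=\theta_l\langle B_l\rangle,\qquad l=1,\dots,n, \tag{6.3}
$$

*and let $0<s<\langle\theta_*^2\rangle/\langle Z^2\rangle$. Take $\eta_l=(1-\varepsilon^2/\bar a)\theta_l$, so that $\Delta=\varepsilon^2$. Then, for all small $\varepsilon>0$, we have $\psi_{\mathcal L}(sx)>\psi_{\mathcal E}(x)$ for every $x>0$. Moreover,*

$$\lim_{\varepsilon\downarrow0}\ \frac{V^s_{\mathcal L}(\varepsilon)}{V^1_{\mathcal E}(\varepsilon)}=0 .$$

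**Proof.** Put $A=\langle Z^2\rangle$. For $\mathbf T\in\mathcal L$, independence of the claim sizes and (6.3) give $a(\mathbf T)=\langle ZT\rangle$. Hence

$$
a(\mathbf T)^2\le A\,v(\mathbf T). \tag{6.4}
$$

Now consider the treaty in $\mathcal E$ that selects, among the classes hit, one class $l$ with the largest loading, retains $Y_l\wedge t\theta_l$ there, and cedes everything else. As $t\downarrow0$, both $a/t$ and $v/t^2$ tend to $\langle\theta_*^2\rangle$, by bounded convergence and $F_l(0)=0$. So we can fix $\mathbf R\in\mathcal E$, independent of $\varepsilon$, with

$$A':=a(\mathbf R)^2/v(\mathbf R)>sA .$$

*Ruin.* By (6.4),

$$r_{\mathcal L}\le\sup_{a>0}\frac{2A(a-\Delta)}{a^2}=\frac A{2\Delta}.$$

For small $\varepsilon$, the multiple $(2\Delta/a(\mathbf R))\mathbf R$ is a treaty, and it gives $r_{\mathcal E}\ge A'/(2\Delta)>sr_{\mathcal L}$. Apply Theorem 4.1(ii).

*Upper bound for $V_{\mathcal L}^s$.* Let $\gamma=\delta/(\delta+sA/2)$ and $L=\gamma\bar a/\delta$. Define $\varphi(x)=(\beta L/\gamma)(x/L)^\gamma$ on $[0,L]$, and extend it linearly with slope $\beta$. Then $\varphi'\ge\beta$. On $(0,L)$, (6.4) gives, for every treaty in $\mathcal L$,

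$$
\frac v{2s}\varphi''+d\varphi'\le\frac v{2s}\varphi''+\sqrt{Av}\,\varphi'\le\frac{sA\,\varphi'^2}{2|\varphi''|}=\delta\varphi .
$$

Beyond $L$, the left side is at most $\beta\bar a=\delta\varphi(L)\le\delta\varphi$. Theorem 4.1 applied to $\varphi(\cdot+\varepsilon)$ yields

$$V^s_{\mathcal L}(\varepsilon)\le\varphi(2\varepsilon)=O(\varepsilon^\gamma).$$

*Lower bound for $V_{\mathcal E}^1$.* Choose $\gamma'$ with $\delta/(\delta+A'/2)<\gamma'<\gamma$, and put $b=a(\mathbf R)/((1-\gamma')v(\mathbf R))$. Start from $x=\varepsilon$ and write $Q=X+\varepsilon$. Use the treaty $bQ_t\mathbf R$ until the time $\sigma$ at which $Q$ leaves $(\varepsilon,1/b)$.

For small $\varepsilon$, the drift of $Q^{\gamma'}$ before $\sigma$ is at least

$$
\Big(\frac{\gamma'A'}{2(1-\gamma')}-\varepsilon\Big)Q^{\gamma'}\ge\delta Q^{\gamma'} .
$$

Optional stopping gives

$$
E\big[e^{-\delta\sigma};\,Q_\sigma=1/b\big]\ge(2^{\gamma'}-1)(b\varepsilon)^{\gamma'} .
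$$

On this event the surplus is at least $1/(2b)$. From then on, buy no reinsurance, and pay out everything once the surplus has risen by a further $2K/\beta$. By comparison with a driftless Brownian motion of variance $\bar v$, this continuation is worth at least a positive constant independent of $\varepsilon$.

Thus $V^1_{\mathcal E}(\varepsilon)\ge c\,\varepsilon^{\gamma'}$ for some $c>0$. Since $\gamma'<\gamma$, the ratio tends to zero. $\square$

We can now state the main result.

**Theorem 6.1.** *Consider the following menus and families of models with $n$ classes.*

| Case | Menu $\mathcal C$ | Family | $s^*$ |
|---|---|---|---|
| 1 | $\mathcal S$ | all models | $\kappa_n$ |
| 2 | $\mathcal S$ | equal loadings | $\rho_n$ |
| 3 | $\mathcal L$ | equal loadings | $(n+1)^2/(4n)$ |
| 4 | $\mathcal L$ | all models with $n=2$ | $4/3$ |

*In each case:*

*(a) If $s\ge s^*$, then (6.1) holds for every model in the family.*

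*(b) If $0<s<s^*$, fix any $F_1,\dots,F_n$, $\delta$, $\beta$ and $K$. Among the models in the family with these data, there is one with $\psi_{\mathcal C}(sx)>\psi_{\mathcal E}(x)$ for all $x>0$. Moreover, the infimum of $V^s_{\mathcal C}(x)/V^1_{\mathcal E}(x)$ over these models and over $x>0$ is zero.*

*For $\mathcal L$ with arbitrary loadings and $n\ge3$, the conclusion of (a) holds for $s\ge(1+\sqrt n)^2/4$, and that of (b) holds for $s<(n+3)/4$.*

**Proof.** All the assertions of type (a) follow from Theorem 3.1 and Lemma 6.1. For (b), by Lemma 6.2, it suffices to exhibit sources, loadings and a function $Z$ satisfying (6.3) for which $\langle\theta_*^2\rangle/\langle Z^2\rangle$ has the stated value. In Cases 1, 2 and 4 we use a single source of rate $1$, so that $\mathcal S=\mathcal L$. Write $N=\sum_lB_l$.

*Cases 1 and 4.* Let $\omega=1-1/n$ and $y_l=\omega^{n+1-l}$ for $1\le l\le n+1$. Take

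$$
p_{1l}=\frac{y_{l+1}-y_l}{1-y_l},\qquad\theta_l=\frac1{y_{l+1}},\qquad Z=\sum_l(\theta_l-\omega)B_l .
$$

Then $p_{1l}(\theta_l-\omega)=1/n$. Hence

$$E[Z\mid B_l=1]=\theta_l-\omega+\frac{n-1}n=\theta_l,$$

which is (6.3), and $EZ^2=\frac1n\sum_l\theta_l$.

The loadings decrease in $l$, and the smallest index hit is $l$ with probability

$$p_{1l}\prod_{j<l}(1-p_{1j})=\frac{y_{l+1}-y_l}{1-y_1}=\frac{\kappa_n}{n\theta_l}.$$

Thus $E\theta_*^2=\frac{\kappa_n}n\sum_l\theta_l=\kappa_nEZ^2$.

*Case 2.* Take $\theta_l=1$, $p_{1l}=p=u/(n+u)$ and $Z=N/(1+(n-1)p)$. Then (6.3) holds, and

$$
\frac{E\theta_*^2}{EZ^2}=\big(1-(1-p)^n\big)\frac{1+(n-1)p}{np}=\Big(1+\frac1u\Big)\Big(1-\big(1+\tfrac un\big)^{-n}\Big).
$$

Choose the maximizing $u$.

*Case 3.* Take $\theta_l=1$ and $n+1$ sources of rate $1$. One source hits all classes, and each of the others hits its own single class. The function $Z=2N/(n+1)$ satisfies (6.3). Here $\langle Z^2\rangle=4n/(n+1)$ and $\langle\theta_*^2\rangle=n+1$.

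For the last assertion, remove the individual source of class $1$ from the model of Case 3, and set $\theta_1=2$. Then $Z=2B_1$ satisfies (6.3), with $\langle Z^2\rangle=4$ and $\langle\theta_*^2\rangle=n+3$. $\square$

**Remark 6.1.** The constants in Lemmas 3.2 and 3.3 are best possible for every $n$, since smaller ones would contradict (b).

**Remark 6.2.** We have $\kappa_n<2$ for all $n$. Suppose that two independent, identical insurers merge and then buy only per-claim cover with source-dependent retentions. The merged company is worth at least as much as the two were worth together with the best clash cover.

**Remark 6.3.** The models in (b) have $\eta_l$ close to $\theta_l$, and the dividend ratio tends to zero at small surplus. In other models the loss can be much smaller. All dynamic statements concern the diffusion approximation, and we make no claim about the constants for the compound Poisson model.

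## 7. Numerical examples

The exact critical sizes for several values of $n$ are as follows.

| $n$ | 2 | 3 | 5 | 10 | $\to\infty$ |
|---|---|---|---|---|---|
| $\rho_n$ | 1.125 | 1.176 | 1.221 | 1.258 | 1.298 |
| $\kappa_n$ | 1.333 | 1.421 | 1.487 | 1.535 | 1.582 |
| $(n+1)^2/(4n)$ | 1.125 | 1.333 | 1.800 | 3.025 | $\infty$ |

In both examples below, all claims have size $1$. The stated treaties minimize the ruin probability, because they attain the bounds $r_{\mathcal E}\le\langle\theta_*^2\rangle/(2\Delta)$ and $r_{\mathcal L}\le\langle Z^2\rangle/(2\Delta)$ given by (2.1) and (6.4).

**Example 7.1.** Take two classes and one source of rate $30$, with $(p_{11},p_{12})=(1/3,1)$, $\theta=(0.6,0.3)$ and $\eta=(0.5,0.25)$. Then $\Delta=2.5$ and $Z=0.45B_1+0.15B_2$.

The best clash treaty retains $(5/9,0)$ when both classes are hit and $(0,5/18)$ otherwise, giving $r_{\mathcal E}=1.08$. The best per-claim retentions are $(5/9,5/27)$, giving $r_{\mathcal L}=0.81$. A ruin probability of $0.5\%$ requires capital $4.91$ and $6.54$, respectively. The factor $4/3$ is attained exactly.

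**Example 7.2.** Take the sources of Case 3 with $n=10$, $\theta_l=0.3$ and $\eta_l=0.25$. Then $\Delta=1$, $Z=0.6N/11$ and $r_{\mathcal E}=0.495$.

If retentions ignore the source, the best choice is $q_l=1/3$, giving $r_{\mathcal L}=9/55$. The capital for a ruin probability of $0.5\%$ rises from $10.70$ to $32.38$. A retention of $20/33$ for the individual sources and $2/33$ for the common source removes this loss entirely.
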